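# How Far Can Directed Cognition Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds the limits of Gabaix and Laibson's performance guarantee for directed cognition. An agent chooses between two initially tied options, her belief is Brownian with deterministic and weakly decreasing variance, and she continuously reconsiders whether to stop thinking. Gabaix and Laibson show that she does as well as a rational agent whose volatility is scaled by $\sqrt{2/\pi}\simeq0.7979$. We determine the best possible factor, which is about $0.8037$. We then let her plan $k$ operations ahead. Her worst-case relative loss is $\exp(-(\gamma+o(1))\sqrt k)$ as $k\to\infty$, where $\gamma=\sqrt{2-4\ln(3/2)}$. Under constant variance, an agent who wrongly plans as if news came from coin flips loses only the fraction $4^{-k}$.

JEL classification: C61, D83.

Keywords: directed cognition, myopia, optimal stopping, lookahead, sharp constants.

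# 1 Introduction

A person weighing a job offer has to decide when to stop deliberating. She might ask whether some fixed amount of further thought, an hour or a weekend, would be worth its cost. The question is easy to answer, but it ignores her freedom to change course along the way. If she relies on it, she will stop too early.

This is the directed cognition rule of Gabaix and Laibson (2005), hereafter GL. Their Proposition 4 bounds its loss. With two tied options and decreasing returns to thought, myopia is no worse than multiplying the volatility of news by $\sqrt{2/\pi}$. Their conclusion suggests that a more sophisticated proxy value function would improve the model. We ask how much can be gained from a better analysis of the same rule, and how much from a better proxy.

We obtain three results in GL's two-option setting. *First*, we find the exact constant in their Proposition 4. Constant variance is the worst case among all weakly decreasing variance functions, and their factor can be raised by about 0.7 percent and no more. *Second*, we study an agent who continues whenever some contingent plan of $k$ operations looks profitable. Her worst-case loss falls exponentially in $\sqrt k$, and we compute the leading coefficient. *Third*, under constant variance, GL's simplified model of news as coin flips yields a loss that falls exponentially in $k$. A deep enough planner is then better off with the wrong model than with the right one.

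Rules that look ahead to a fixed sample size go back at least to Amster (1963). Related rules appear in operations research (Frazier and Powell 2010, Chick and Frazier 2012) and as "blinkered" policies in artificial intelligence (Tolpin and Shimony 2009, Hay *et al.* 2012). For two options, Tolpin and Shimony bound the value forgone at termination by the cost of the whole remaining sampling budget. The best multiplicative guarantee that we know of for the present problem is GL's.

Our agent's plans are multistage sampling procedures of the kind studied by Lorden (1983) and Bartroff (2006). Dupuis and Wang (2005) measure the loss from equally spaced stopping opportunities. That literature evaluates a procedure that is carried out. Our agent keeps replacing her plan, so her payoff depends on the beliefs at which no plan is profitable. We locate those beliefs, with an upper bound on the loss that is uniform over variance functions. The proof borrows steps proportional to the distance from a boundary from Muller (1956), and a lattice comparison from Topkis (1978).

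Section 2 sets up the models. Section 3 compares their payoffs, and section 4 lists what remains open. The longer proofs are in Appendix A.

# 2 Models of deliberation

## 2.1 The setting

The agent chooses between zero and a good of uncertain value. While she thinks, at flow cost $q>0$, her estimate of the good has Brownian increments with volatility $\sigma(t)$. Throughout, $\sigma\geq0$ is deterministic and weakly decreasing, with $0<\sigma(0+)<\infty$.

We measure time by accumulated variance. The estimate is then $X_v=x+B_v$, where $B$ is a standard Brownian motion, and variance $v$ costs

$$C(v)=q\inf\Big\{t:\int_0^t\sigma^2(s)\,ds\ge v\Big\}\in[0,\infty].$$

The function $C$ is convex and left-continuous, with $C(0)=0$. Its right derivative $C'$ satisfies $0<C'(0)<\infty$. A state is a pair $(x,v)$ with $C(v)<\infty$, and we write $C_v(t)=C(v+t)-C(v)$. Replacing $C(v)$ by $\lambda C(v/\lambda^2)$ and $x$ by $\lambda x$ multiplies all payoffs by $\lambda$. We call this *rescaling*.

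Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. The benefit of news with standard deviation $s$ is

$$w(x,s)=E(x+sZ)^+-x^+=s\phi(x/s)-|x|\Phi(-|x|/s).$$

## 2.2 Rational cognition

The rational value and the option value of thinking are

$$V(x,v)=\sup_\tau E\big[(x+B_\tau)^+-C_v(\tau)\big],\qquad G(x,v)=V(x,v)-x^+,$$

where $\tau$ ranges over integrable stopping times. When $C(v)=v/4$, the rational agent stops at $\pm1$, and $G=(1-|x|)^2/4$ for $|x|\le1$.

## 2.3 Directed cognition of depth $k$

Define subjective values by $S_0(x,v)=x^+$ and

$$S_{k+1}(x,v)=\sup_{h\ge0,\ C_v(h)<\infty}\ E\,S_k(x+B_h,v+h)-C_v(h).\tag{1}$$

Thus $S_k$ is the value of the best plan with at most $k$ operations, where the length of each may depend on the earlier results. The agent of depth $k$ re-evaluates continuously and stops at

$$\tau_k=\inf\{v:S_k(X_v,v)=X_v^+\}.$$

Her true payoff is $V^k(x)=E[X_{\tau_k}^+-C(\tau_k)]$. Depth one is GL's model with Gaussian innovations.

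Write $\mathcal V(\sigma)=V(0,0)$ and $\mathcal V^k(\sigma)=V^k(0)$ for the payoffs at a tie. We measure performance by

$$c_k=\sup\{c\le1:\mathcal V(c\sigma)\le\mathcal V^k(\sigma)\text{ for all }\sigma,q\},\qquad \rho_k=\inf_{\sigma,q}\frac{\mathcal V^k(\sigma)}{\mathcal V(\sigma)}.$$

Note that $\mathcal V(c\sigma)=\sup_\tau E[cB_\tau^+-C(\tau)]$. For $c\le1$ this is at most $c\,\mathcal V(\sigma)$. It is at least $c^2\mathcal V(\sigma)$, by Brownian scaling and $C(c^2v)\le c^2C(v)$. Hence

$$c_k^2\le\rho_k\le c_k.\tag{2}$$

GL's Proposition 4 says that $c_1\ge\sqrt{2/\pi}$.

# 3 Sharp comparisons with rational cognition

## 3.1 The exact guarantee at depth one

Let $\xi\simeq0.61200$ be the positive solution of $2\xi\Phi(-\xi)=\phi(\xi)$. (GL's footnote 7 transposes two digits of this number.) Put

$$\alpha=\xi\phi(\xi)/2\simeq0.101228,\qquad c_*=\sqrt{8\alpha(1-2\alpha)}\simeq0.80366.$$

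**Proposition 1** *For every weakly decreasing $\sigma$ and every $q>0$,*

$$\mathcal V(c_*\sigma)\le\mathcal V^1(\sigma),$$

*with equality when $\sigma$ is constant. Consequently $c_1=c_*$ and $\rho_1=8\alpha(1-2\alpha)\simeq0.6459$.*

See section A.2 for the proof.

GL's factor comes from the payoff of committing to a single horizon. Proposition 1 also credits the agent with her revisions. Revisions can be worth almost nothing, for instance when thought is nearly free until information runs out. The proof shows that any curvature of $C$ that hurts the myopic agent hurts her rational competitor at least as much.

## 3.2 The return to deeper planning

**Proposition 2** *Let $\gamma=\sqrt{2-4\ln(3/2)}\simeq0.6149$ and fix $\varepsilon>0$. There is an integer $k_0$, depending only on $\varepsilon$, such that for $k\ge k_0$:*

*(a) for every weakly decreasing $\sigma$, every $q>0$ and every initial belief $x$,*

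$$V(x,0)-V^k(x)\le e^{-(\gamma-\varepsilon)\sqrt k}\,\mathcal V(\sigma);$$

*(b) for constant $\sigma$ and every $q>0$,*

$$\mathcal V(\sigma)-\mathcal V^k(\sigma)\ge e^{-(\gamma+\varepsilon)\sqrt k}\,\mathcal V(\sigma).$$

*By (2), both $1-\rho_k$ and $1-c_k$ equal $\exp(-(\gamma+o(1))\sqrt k)$.*

Sections A.3 to A.5 contain the proof.

To guarantee the share $1-\delta$ at a tie, a depth of $(\gamma^{-2}+o(1))\ln^2(1/\delta)$ is therefore necessary and sufficient as $\delta\to0$. Here $\gamma^{-2}\simeq2.64$. Part (a) needs no smoothness of $\sigma$.

The square root has an informal explanation. At distance $d$ from the rational threshold, consider an operation with standard deviation $d/z$. It shrinks the $p$-th moment of the distance by a fraction of about $p(1-p)/(2z^2)$, and it overshoots the threshold with probability about $e^{-z^2/2}$. Over $k$ operations, these effects balance when $z^2$ is of order $\sqrt k$. The relevant moment runs from $p=1/2$ at a tie to $p=1$ where the agent stops, and $\gamma$ comes from integrating over this range.

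## 3.3 Planning with coin flips

GL also consider an agent who imagines that innovations have atoms at $\pm1$. Her analogue of depth $k$ uses (1) with $B_h$ replaced by a fair draw from $\pm\sqrt h$. Her actual beliefs remain Brownian.

**Proposition 3** *Under constant variance, this agent stops when $|X|\ge(1-2^{-k})\sigma^2/(4q)$. Starting from a tie, she earns exactly the share $1-4^{-k}$ of the rational payoff.*

**Proof.** Rescale so that $C(v)=v/4$, and by symmetry take $x=d-1\le0$. A plan produces a martingale increment $Y$ at expected cost $EY^2/4$. The probability $p$ of $\{x+Y>0\}$ is a multiple of $2^{-k}$. By Cauchy–Schwarz, the perceived gain is at most

$$px+\sqrt{p(1-p)EY^2}-EY^2/4\le p(d-p).$$

So no plan is profitable if $d\le2^{-k}$.

Conversely, let the $j$-th operation have standard deviation $2^{j-k}$, and quit at the first bad result. With $p=2^{-k}$, the increment is $2(1-p)$ with probability $p$ and $-2p$ otherwise. The gain is $p(d-p)$, which is positive if $d>2^{-k}$.

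The agent therefore stops at $\pm\bar x$, where $\bar x=1-2^{-k}$. Her true payoff is $\bar x/2-\bar x^2/4=(1-4^{-k})/4$. ∎

At $k=1$ we recover GL's threshold $\sigma^2/(8q)$. Coin flips can be sized so that they never overshoot, which removes the obstacle behind Proposition 2(b).

# 4 Conclusion

For two tied options and weakly decreasing variance, we have found the exact guarantee of directed cognition and the sharp exponent at which deeper Gaussian planning closes the gap.

Three questions remain. We have not shown that constant variance is the exact worst case at each depth $k\ge2$, only that it attains the worst exponent. We have not estimated the $o(1)$ term, so Proposition 2 gives no numerical guidance at small depths. Finally, we have established the advantage of coin-flip planning only under constant variance.

# Appendix A: Longer proofs

Symbols introduced within a proof are local to it.

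## A.1 Preliminaries

The functions $V$ and $S_k$ are convex, nondecreasing and 1-Lipschitz in $x$. They are nonincreasing in $v$, because $C$ is convex. Raising $v$ by $h$ lowers $V$ by at most $\sqrt h$ and $S_k$ by at most $k\sqrt h$. (Omit the first $h$ units of news, and for $S_k$ use induction.) So all these functions are continuous.

The function $G$ is even in $x$, and nonincreasing in $|x|$ and in $v$. The continuation region $\{G>0\}$ is therefore a relatively open set $\{|x|<b(v)\}$ with $b$ nonincreasing. Comparison with linear cost gives $b\le1/(4C'(0))$. We set $b=0$ where $C=\infty$.

We use these standard facts about optimal stopping (Peskir and Shiryaev 2006). The exit time $\tau^*$ from the continuation region is optimal. The process $V(X_v,v)-C(v)$ is a supermartingale, and a martingale up to $\tau^*$. Inside the region, $V-C$ is smooth and is annihilated by $\partial_v+\frac12\partial_{xx}$.

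Before $\tau^*$ the belief is bounded, and $EC(\tau^*)<\infty$. Since $x^+\le S_k\le V$, we have $\tau_k\le\tau^*$. Optional stopping gives

$$V(x,0)-V^k(x)=E\,G(X_{\tau_k},\tau_k).\tag{3}$$

We also need GL's observation that revising beats committing: for every stopping time $\zeta\le\tau_1$,

$$V^1(x)\ge E[S_1(X_\zeta,\zeta)-C(\zeta)].\tag{4}$$

Here is a proof. By the strong Markov property, it suffices to take $\zeta=0$. Let $Y_v=S_1(X_v,v)-C(v)$, and let $\tau^\delta$ be the first time that $S_1(X_v,v)-X_v^+\le\delta$. At $v<\tau^\delta$, only horizons $h>\delta^2$ matter in (1), since $w(x,\sqrt h)\le\sqrt h$. For each such $h$, the martingale $E[X_{v+h}^+\mid\mathcal F_u]-C(v+h)$ is at most $Y_u$ for $u\in[v,v+\delta^2]$. So $Y$ stopped at $\tau^\delta$ is a submartingale along multiples of $\delta^2$, and $Y_0\le EY_{\tau^\delta}$. As $\delta\downarrow0$ we have $\tau^\delta\uparrow\tau_1$, and dominated convergence gives (4).

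## A.2 Proof of Proposition 1

Under constant variance, GL's Propositions 1 and 2 give $\mathcal V(c\sigma)=c^2\sigma^2/(16q)$ and $\mathcal V^1(\sigma)=\alpha(\frac12-\alpha)\sigma^2/q$. These agree at $c=c_*$. Given (2), it remains to prove the inequality.

**Step 1: Normalization.** Write $c=c_*$ and set

$$x_0=4\alpha/c\simeq0.50384,\qquad h=x_0^2/\xi^2\simeq0.67775.$$

The function $\frac c2\sqrt{hv}-C(v)$ has a positive maximizer, which rescaling moves to $v=h$. Then $c/4$ is a subgradient of $C$ at $h$, so

$$(4/c)\,C(v)=v-a+D(v)$$

for a constant $a$ and a convex $D\ge0$ with $D(h)=0$.

Put $A(x)=1+x^2-2x/c$. For integrable $\tau$ we have $E\tau=EB_\tau^2$ and $EB_\tau^+=E|B_\tau|/2$. Hence

$$(4/c)\mathcal V(c\sigma)=a+1-L,\qquad L=\inf_\tau E[(|B_\tau|-1)^2+D(\tau)],$$

$$(4/c)\mathcal V^1(\sigma)=a+1-L_1,\qquad L_1=E[A(|B_{\tau_1}|)+D(\tau_1)].$$

We must show that $L_1\le L$.

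Let $s=0.15$ and $m=\inf\{v\ge h:D'(v)\ge s\}\in[h,\infty]$, where $D'=\infty$ from the right end of the domain of $D$ onward. Define a measure $\nu$ on $[h,m]$ by $\nu([h,v])=\min\{D'(v),s\}$. Its mass is at most $s$, and equals $s$ if $m<\infty$. Moreover,

$$D(v)\ge\int(v-u)^+\nu(du),\quad\text{with equality for }h\le v\le m.\tag{5}$$

**Step 2: A lower bound for $L$.** Put $r=1/(1+s)$, $\beta=\pi^2/(8r)\simeq1.4188$ and $f(u)=re^{-\beta u}$. Fix $u$ and an integrable $\tau$. Conditioning at time $\tau\wedge u$ gives

$$E[(r-B_\tau^2)^++(\tau-u)^+]\ge E(r-B_{\tau\wedge u}^2)^+.$$

Let $\zeta$ be the minimum of $\tau\wedge u$ and the exit time from $(-\sqrt r,\sqrt r)$. Since $1-y^2\ge\cos(\pi y/2)$ on $[-1,1]$, the right side is at least $rE\cos(\pi B_\zeta/(2\sqrt r))$. This is at least $f(u)$, because $e^{\beta v}\cos(\pi B_v/(2\sqrt r))$ is a martingale.

Completing the square shows that $(|x|-1)^2\ge s(r-x^2)^+$. Integrating against $\nu$ and using (5), we get

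$$L\ge\int f\,d\nu.\tag{6}$$

We record that $0.332<f(h)<0.333$.

**Step 3: The case $m\le1.35$.** In our units, (4) implies that for $\zeta\le\tau_1$ and $t\ge0$,

$$L_1\le E\big[A(|B_\zeta|)-(4/c)\,w(B_\zeta,\sqrt t)+t+D(\zeta+t)\big].\tag{7}$$

Let $F(t)=1+t-(4\phi(0)/c)\sqrt t$, where $4\phi(0)/c\simeq1.98563$. Taking $\zeta=0$ and $t\in[h,m]$ gives

$$L_1\le F(t)+D(t)=\int\big[F(t)/s+(t-u)^+\big]\nu(du).$$

Since $-1<f'<0$ on $[h,\infty)$, the integrand is at most $f(u)$ throughout $[h,m]$ provided that

$$F(t)/s\le f(m)\quad\text{and}\quad F(t)/s+t-h\le f(h).$$

The following choices satisfy both conditions, so (6) yields $L_1\le L$.

| Range of $m$ | $t$ | $F(t)/s$ | $f(m)$ | $F(t)/s+t-h$ |
|---|---|---|---|---|
| $[h,0.75]$ | $h$ | $<0.288$ | $>0.299$ | $<0.288$ |
| $[0.75,0.87]$ | $0.75$ | $<0.204$ | $>0.252$ | $<0.276$ |
| $[0.87,1.35]$ | $0.87$ | $<0.121$ | $>0.127$ | $<0.313$ |

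**Step 4: The case $m>1.35$.** Let $P(x)=(4/c)w(x,\sqrt h)-h$ on $[0,x_0]$. Using $\sqrt h=2\phi(\xi)/c$, one checks that

$$A(x_0)=P(x_0)=0,\qquad A'(0)=P'(0),\qquad P''(x)=\frac{2\phi(x/\sqrt h)}{\phi(\xi)}\ge2=A''(x).$$

Both slopes at $x_0$ are negative, and $A'(x_0)/P'(x_0)=(1-4\alpha)/(2\Phi(-\xi))\simeq1.101$. Thus $A-P$ is nonincreasing, while $1.11P-A$ is convex and reaches zero at $x_0$ with negative slope. It follows that on $[0,x_0]$,

$$A-P\le A(0)-P(0)=F(h),\qquad A-P\le0.11P.\tag{8}$$

Let $T$ be the exit time from $(-x_0,x_0)$. Apply (7) with $t=h$ and $\zeta=\min\{T,\tau_1,m-h\}$:

$$L_1\le E[(A-P)(|B_\zeta|)+D(\zeta+h)].$$

If $\zeta=T$, the first term vanishes. If $\zeta=\tau_1$, the horizon $h$ is unprofitable at $\zeta$, so $P(|B_\zeta|)\le D(\zeta+h)-D(\zeta)$. By (8), the first term is then at most $0.11D(\zeta+h)$. In the remaining case $T>m-h$, and the first term is at most $F(h)$. Using the equality in (5),

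$$L_1\le1.11\int E(T+h-u)^+\nu(du)+F(h)\Pr(T>m-h).\tag{9}$$

The alternating series for the exit time gives $\Pr(T>t)\le(4/\pi)e^{-\lambda t}$, with $\lambda=\pi^2/(8x_0^2)\simeq4.860$. Since $1.11\cdot4/(\pi\lambda)<0.291$ and $\lambda>\beta$, the first term of (9) is at most $0.291\int e^{-\beta(u-h)}\nu(du)$.

The second term vanishes if $m=\infty$. Otherwise $\nu$ has mass $s$, and we have $4F(h)/(\pi s)<0.37$ and $e^{-(\lambda-\beta)(m-h)}<0.1$. The second term is then at most $0.037\int e^{-\beta(u-h)}\nu(du)$.

As $0.291+0.037<f(h)$, we conclude that $L_1\le\int f\,d\nu\le L$. ∎

## A.3 The rate function

For $0\le\epsilon\le1/4$, let $H_\epsilon(p)=\frac14+\epsilon$ if $p\le\frac12$, and $H_\epsilon(p)=(p(1-p)+\epsilon)^+$ otherwise. For $p\in[0,2]$ define

$$I_\epsilon(p)=\int_{-\infty}^p\frac{H_\epsilon(u)}{(2-u)^3}\,du,\qquad\psi_\epsilon(p)=(2-p)\sqrt{I_\epsilon(p)},\qquad\gamma_\epsilon=2\sqrt{I_\epsilon(2)}.$$

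Direct integration gives $I_0(1)=I_0(2)=\frac1{18}+\frac49-\ln\frac32$. Therefore $2\psi_0(1)=\gamma_0=\gamma$, and $\gamma_\epsilon\to\gamma$ as $\epsilon\to0$.

**Lemma 1** *The function $\psi=\psi_\epsilon$ is continuously differentiable, concave, constant on $[0,\frac12]$ and at most $\frac12$. It satisfies $\psi'(2)=-\gamma_\epsilon/2$ and, with $H=H_\epsilon$,*

$$\psi+(2-p)\psi'=\frac{H}{2\psi}\qquad(p<2).\tag{10}$$

**Proof.** Let $H_*=\frac14+\epsilon$. Since $H\le H_*$, we have $2\psi^2\le H_*$, with equality on $[0,\frac12]$. Differentiation gives (10), and $\psi=(2-p)\gamma_\epsilon/2$ once $H$ vanishes. In between, $\frac12<p<\frac32$, and

$$-\frac{\psi'}{\psi}=\frac{1-H/(2\psi^2)}{2-p}\le\frac{(p-\frac12)^2}{H_*(2-p)}\le\frac{2(p-\frac12)}{H}=-\frac{H'}{H}.$$

So $(2-p)\psi''=(H/(2\psi))'\le0$ there. ∎

## A.4 Proof of Proposition 2(a)

The first lemma compares the shape of an arbitrary value function with the parabola of the constant variance case.

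**Lemma 2** *Fix $v$ with $C(v)<\infty$, and write $b=b(v)$.*

*(i) $G(x,v)\ge C'(v)(b-|x|)^2$ for $|x|<b$.*

*(ii) For every positive $\beta\ge b$, the ratio $V(x,v)/(x+\beta)^2$ is nondecreasing on $(-\beta,\beta)$.*

**Proof.** The case $b=0$ is immediate, so let $b>0$. For $x\ge0$, Lévy's representation of reflected Brownian motion gives

$$G(x,v)=\sup_\tau E[L^x_\tau/2-C_v(\tau)],\qquad L^x_t=\big(\max_{u\le t}W_u-x\big)^+,$$

with a single Brownian motion $W$ for all $x$. For $x\le x'$, the difference $L^x_t-L^{x'}_t$ is nondecreasing in $t$. So is $C_{v+h}(t)-C_v(t)$, where it is defined.

Let $\tau'$ be optimal at $(x',v)$ and $\tau''$ at $(x,v+h)$. Use $\tau'\vee\tau''$ at $(x,v)$ and $\tau'\wedge\tau''$ at $(x',v+h)$. On every path the sum of the two payoffs weakly rises. Hence

$$G(x,v)-G(x,v+h)\ge G(x',v)-G(x',v+h).$$

On $(-b,b)$, the heat equation reads

$$\tfrac12V_{xx}(x,v)=C'(v)+\lim_{h\downarrow0}\frac{G(x,v)-G(x,v+h)}{h}.$$

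Thus $V_{xx}$ is even, nonincreasing in $|x|$, and at least $2C'(v)$.

From $-b+\delta$, with $\delta<b$, the rational agent ends at a positive belief only if she reaches $0$ before $-b$. This has probability $\delta/b$. Using her stopping time from $-b$ shows that $V(-b+\delta,v)\le\delta^2/b$. By convexity and symmetry, $V_x(-b,v)=0$ and $V_x(b,v)=1$. Integrating the bound on $V_{xx}$ twice gives (i).

Next let $J=(x+b)V_x-2V$, which vanishes at $\pm b$. On $(-b,0]$ we have $J'=(x+b)V_{xx}-V_x\ge0$, because $V_{xx}$ is nondecreasing there. On $[0,b)$ we have $J''=(x+b)V_{xxx}\le0$. Hence $J\ge0$ on $[-b,b]$, which is (ii) for $\beta=b$.

For $\beta>b$, multiply on $(-b,b)$ by the increasing factor $(x+b)^2/(x+\beta)^2$. On the rest of $(-\beta,\beta)$ the ratio is $x^+/(x+\beta)^2$, which is nondecreasing. ∎

**Lemma 3** *There is an absolute constant $K$ with the following property. If $g=G(x,v)>0$ and $z\ge2$, then some $h>0$ of finite cost satisfies*

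$$V(x,v)-E\,V(x+B_h,v+h)+C_v(h)\le ge^{-z^2/2},\tag{11}$$

$$E\,G(x+B_h,v+h)^{p/2}\le g^{p/2}\Big(1-\frac{p(1-p)}{2z^2}+\frac K{z^3}\Big)\quad\text{for }\tfrac12\le p\le1.\tag{12}$$

**Proof.** By symmetry take $x\le0$, so that $V(x,v)=g$. Let

$$h=\sup\{t:b(v+t)>|x|+z\sqrt t\},\qquad\beta=|x|+z\sqrt h.$$

The continuation region is open and $b$ is bounded and nonincreasing. So $0<h<\infty$, and $b(v+h)\le\beta\le b(v+t)$ for $t<h$. Lemma 2(i) gives $z^2h\,C'(v+t)\le g$ for $t<h$. Hence $C_v(h)\le g/z^2$.

Let $\tau$ be optimal at $(x,v)$. On $\{\tau<h\}$, Jensen's inequality gives $(x+B_\tau)^+\le E[V(x+B_h,v+h)\mid\mathcal F_\tau]$. By the martingale property up to $\tau\wedge h$, the left side of (11) is therefore at most $C_v(h)\Pr(\tau<h)$. Stopping before $h$ requires $|B|$ to reach $z\sqrt h$, which has probability at most $2e^{-z^2/2}$. This proves (11).

Put $U=1+B_h/(z\sqrt h)$ and $Y=V(x+B_h,v+h)/g$. The supermartingale property gives $EY\le1+z^{-2}=EU^2$. Note that $x+B_h+\beta=z\sqrt h\,U$. On $\Omega=\{0<U<2\}$, Lemma 2(ii) lets us write $Y=U^2m(U)$ with $m$ nondecreasing.

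Let $Q$ be the probability measure with density proportional to $U^p1_\Omega$. Nondecreasing functions of $U$ have nonnegative covariance, so

$$E_Q\,m\le\frac{E_Q[U^{2-p}m]}{E_Q[U^{2-p}]}=\frac{E[Y;\Omega]}{E[U^2;\Omega]}\le1+O(z^{-3}).$$

Jensen's inequality and a Taylor expansion of $U^p$ now give

$$E[Y^{p/2};\Omega]\le E[U^p;\Omega]\,(E_Q\,m)^{p/2}\le1-\frac{p(1-p)}{2z^2}+O(z^{-3}).$$

By Hölder's inequality, $E[Y^{p/2};\Omega^c]\le2\Pr(|Z|\ge z)^{1/2}=O(z^{-3})$. All implied constants are absolute. Since $G\le V$, (12) follows. ∎

We turn to the Proposition. Rescale so that $V(0,0)=1$, and hence $G\le1$. Fix $\theta\in(0,1)$ and $p_1\in(\frac12,1)$, and write $\psi=\psi_0$. We claim that for some $n_0$ depending only on $\theta$ and $p_1$, at every state and for every $k$,

$$V-S_k\le e^{\sqrt{n_0}}\min_{1/2\le p\le p_1}G^{p/2}e^{-\theta\psi(p)\sqrt{k+n_0}}.\tag{13}$$

This holds for $k=0$, and it holds wherever $G=0$. Assume it for $k$, put $n=k+n_0$, and consider a state with $G=g=e^{-2y}$, where $y\ge0$.

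Let $p$ attain the minimum for $k+1$, and let $\Lambda=g^{p/2}e^{-\theta\psi(p)\sqrt{n+1}}$ be its value. Then $y+\theta\psi'(p)\sqrt{n+1}\ge0$. For $p>\frac12$ this is the first-order condition, and for $p=\frac12$ it follows from $\psi'(\frac12)=0$. Set

$$z^2=\sqrt{n+1}\;p(1-p)/\psi(p),$$

which is of order $\sqrt n$ uniformly in $p\in[\frac12,p_1]$. By (10),

$$\ln(g/\Lambda)=\theta\psi(p)\sqrt{n+1}-(2-p)y\le\theta z^2/2.$$

Use the operation of Lemma 3 in (1), followed by the induction hypothesis with this same $p$. We obtain

$$\frac{V-S_{k+1}}{e^{\sqrt{n_0}}\Lambda}\le e^{-(1-\theta)z^2/2}+e^{\theta\psi(p)/(2\sqrt n)}\Big(1-\frac{\psi(p)}{2\sqrt{n+1}}+\frac K{z^3}\Big).$$

The right side equals $1-(1-\theta)\psi(p)/(2\sqrt n)+O(n^{-3/4})$. Since $\psi(p)\ge\gamma/2$, it is below one when $n_0$ is large. This proves (13).

Where the agent of depth $k$ stops, $V-S_k=G$. Taking $p=p_1$ in (13) gives

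$$G\le e^{2\sqrt{n_0}}\exp\Big(-\frac{2\theta\psi(p_1)}{2-p_1}\sqrt k\Big)$$

at every such state. The coefficient of $\sqrt k$ tends to $\gamma$ as $\theta,p_1\uparrow1$. Part (a) now follows from (3). ∎

## A.5 Proof of Proposition 2(b)

Rescale so that $C(v)=v/4$, and put $\ell_k(x)=(1+x)^2-4S_k(x)$. Then

$$\ell_0(x)=(1-|x|)^2,\qquad\ell_{k+1}(x)=\inf_{s\ge0}E\,\ell_k(x+sZ).$$

Each $\ell_k$ is even, and the agent stops where $\ell_k=\ell_0$. By Jensen's inequality and induction,

$$\big((|x|-1)^+\big)^2\le\ell_k(x)\le\ell_0(x).\tag{14}$$

Fix $\epsilon\in(0,\frac14]$, and write $\psi=\psi_\epsilon$, $H=H_\epsilon$ and $M=4/\epsilon$. All constants below depend only on $\epsilon$.

**Step 1: A comparison function.** For $y\ge0$, let

$$u_n(y)=\max_{0\le p\le2}\big\{py+\sqrt n\,\psi(p)-Mp^2/2\big\}.$$

By Lemma 1 the maximand is strongly concave. Its maximizer $p=u_n'(y)$ is therefore unique and $1/M$-Lipschitz in $y$, and it is zero exactly when $y=0$. For $|x|<1$, set $d=1-|x|$, $y=-\ln d$ and $F_n(x)=e^{-u_n(y)}$. Set $F_n=0$ elsewhere.

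If $p<2$, the first-order condition is $y=Mp-\sqrt n\,\psi'(p)$. With (10), it gives $u_n-2y=\sqrt n\,H/(2\psi)-M(2p-p^2/2)$. Hence

$$F_n(x)\le e^{2M}d^2\exp\Big(-\frac{\sqrt n\,H(p)}{2\psi(p)}\Big).\tag{15}$$

If $p=2$, then $F_n=e^{2M}d^2$, so (15) holds with $H/\psi$ read as zero. This case occurs whenever $y\ge2M+\gamma_\epsilon\sqrt n/2$. Using the same $p$ in $u_{n+1}$ also gives

$$F_{n+1}(x)\le F_n(x)\,e^{-\psi(p)(\sqrt{n+1}-\sqrt n)}.\tag{16}$$

The derivative $F_n'$ is locally Lipschitz on $(-1,1)$, including at $x=0$, where $p=0$. Almost everywhere,

$$F_n''=(p^2-p-u_n'')F_n/d^2\ge-\big(p(1-p)+\epsilon/4\big)F_n/d^2.$$

Within distance $\eta d$ of $x$, the quantities $p$ and $\ln(F_n/d^2)$ change by $O(\eta)$, uniformly in $n$ and $x$. For a small fixed $\eta$, the second derivative on that interval is thus at least $-(p(1-p)+\epsilon/3)F_n(x)/d^2$, with $p$ and $d$ evaluated at $x$.

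Apply Taylor's formula on this interval and use $F_n\ge0$ outside it. The omitted Gaussian tails are $o(z^{-2})$. So there is a $z_0$ such that for $z\ge z_0$,

$$\frac{E\,F_n(x+Zd/z)}{F_n(x)}\ge1-\frac{p(1-p)+\epsilon/2}{2z^2}\ge1-\frac{\theta H(p)}{2z^2},\tag{17}$$

where $\theta=(\frac14+\frac\epsilon2)/(\frac14+\epsilon)<1$.

**Step 2: No plan beats the comparison function.** We claim that for some $\mu\in(0,1)$ and $n_0$,

$$\ell_k\ge\mu F_{k+n_0}\quad\text{for all }k.\tag{18}$$

For $k=0$, this follows from (15) if $\mu\le e^{-2M}$. Assume it for $k$, let $n=k+n_0$, and fix $|x|<1$. We show that $E\ell_k(x+sZ)\ge\mu F_{n+1}(x)$ for every $s\ge0$. The case $s=0$ follows from (16), so write $s=d/z$ with $z>0$.

Suppose first that $z^2\le z_0^2+\sqrt{\theta n}\,H(p)/\psi(p)$. Since $\theta<1$, there is a $\kappa>0$ such that $E[((Z/z-1)^+)^2]\ge\kappa e^{-z^2/(2\sqrt\theta)}$ for all $z>0$. By (14) and (15),

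$$E\,\ell_k(x+sZ)\ge\kappa d^2e^{-z^2/(2\sqrt\theta)}\ge\kappa e^{-z_0^2/(2\sqrt\theta)-2M}F_n(x).$$

This is at least $\mu F_{n+1}(x)$ if $\mu$ is small enough.

Otherwise $z\geq z_0$, and the induction hypothesis and (17) give

$$E\,\ell_k(x+sZ)\ge\mu F_n(x)\Big(1-\frac{\sqrt\theta\,\psi(p)}{2\sqrt n}\Big).$$

For large $n_0$, the last factor is at least $e^{-\psi(p)(\sqrt{n+1}-\sqrt n)}$ for all values $\psi(p)\in[0,\frac12]$. Then (16) completes the induction.

**Step 3: The agent stops early.** Fix $k$ and put

$$\delta=\exp\big(-2M-\gamma_\epsilon\sqrt{k+n_0}/2\big),\qquad r=\mu\delta/8.$$

Now regard $\ell_j$ as a function of $d=1+x\in\mathbb R$. For every $j\le k$, (18) gives $\ell_j\ge\mu d^2$ on $[0,\delta]$, and (14) gives $\ell_j=d^2$ on $(-\infty,0]$.

Let $Q(d)=d^2$ for $d\le r$ and $Q(d)=2rd-r^2$ for $d>r$. This function is convex and at most $d^2$. We show by induction that $\ell_j\ge Q$ on $(-\infty,\delta]$ for all $j\le k$.

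The claim is clear for $j=0$ and for $d\le0$. On $[\delta/4,\delta]$ it follows from $\mu d^2\ge2rd$. For $0<d<\delta/4$, by the symmetry of $Z$, it suffices to show that

$$\tfrac12\big[\ell_{j-1}(d+t)+\ell_{j-1}(d-t)\big]\ge Q(d)\quad\text{for all }t\ge0.$$

If $d+t\le\delta$, this follows from the induction hypothesis and the convexity of $Q$. Otherwise $d-t<-\delta/2$, so the left side is at least $\delta^2/8\ge Q(d)$.

In particular, $\ell_k=\ell_0$ at $d=r$. Starting from a tie, the agent therefore stops with $|X_{\tau_k}|\le1-r$. By (3), her relative loss is

$$E(1-|X_{\tau_k}|)^2\ge r^2=\frac{\mu^2e^{-4M}}{64}\,e^{-\gamma_\epsilon\sqrt{k+n_0}}.$$

Since $\gamma_\epsilon\to\gamma$ as $\epsilon\to0$, part (b) follows. ∎
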